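# The Number of Distinct Decisions in Data-Driven Contextual Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest-neighbor approximation of a contextual chance-constrained program defines a policy only implicitly: each new feature vector calls for a new optimization problem. We ask how many different decisions this policy contains. With $n$ data points, $k$ neighbors, and $d$ features, there are on the order of $nk^{d-1}$ different problems. We prove that they have at most $n/\sqrt{k}$ different solutions in expectation, up to logarithmic factors, provided that the conditional density of the random parameters varies smoothly with the features and $k$ does not exceed its statistically optimal order. The powers of $n$ and $k$ depend neither on the number of features nor on the number of decision variables, and no convexity is needed. We prove a matching lower bound for continuous convex problems with a binding chance constraint. When no sampled constraint may be violated, the order drops to $d_u^{\,d}\,n/k$ for fully supported convex problems in $d_u$ variables.

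**Keywords:** Chance constraints, Contextual optimization, Nearest neighbors, Parametric optimization

## 1 Introduction

A decision-maker who observes features before acting needs a policy, that is, a decision for every feature vector. One way to build a policy from data is to fit a parametric rule, which is then cheap to evaluate. Another is to weight past observations by their proximity to the current features and solve the weighted problem [2, 4]. Rahimian and Pagnoncelli [18] developed the second approach for chance-constrained programming (CCP) and proved finite-sample guarantees on its optimal value and feasibility. Later work includes distributionally robust formulations [20] and the calibration of pretrained rules [13].

The weighted problem is interpreted in [18] as a policy. Evaluating this policy once requires solving a sampled CCP problem, which is NP-hard in general [15]. It is therefore natural to ask whether the policy can be tabulated in advance. *How many different decisions does it prescribe as the features range over their whole domain?* A single regression tree prescribes at most one decision per leaf, or about $n/k$ decisions if the leaves hold $k$ of the $n$ data points. For $k$ nearest neighbors ($k$-NN), the weights used in the experiments of [18], the answer is much less clear.

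We are not aware of an earlier study of this question, but two bounds follow from known results. First, the policy is constant on each cell of the order-$k$ Voronoi diagram. For homogeneous random points in Euclidean $d$-space, there are on the order of $nk^{d-1}$ cells [9, 11]. Second, a solution of a convex problem in $d_u$ variables is determined by at most $d_u$ sampled constraints [7], and there are on the order of $nk^{d_u-1}$ sets of that many nearby data points. Both bounds are at least linear in $n$, and their exponents grow with the dimensions. A sharper answer is known for the extremum of a sliding window of independent observations, which takes about $2n/k$ values [19]. This corresponds to one irrelevant feature, one decision variable, and no violated constraint.

Our first contribution is an upper bound for general problems. If $j$ of the $k$ sampled constraints may be violated, the expected number of decisions is at most
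$$\frac nk\sqrt{j+1}$$
times a power of $\log n$, as long as $k=\mathcal O(n^{2/(d+2)})$. This range includes the choice of $k$ that is optimal for Lipschitz regression [12]. The objective may be nonconvex and the variables may be integer. In particular, the policy eventually contains far fewer decisions than there are data points.

Our second contribution is to show that this order is attained by every convex problem with continuously distributed constraint values and a binding chance constraint. For $j=0$, we remove the logarithms and find the sharp dependence on $d_u$.

The upper bound is related to the smoothed analysis of Pareto sets [3, 17] and to bounds on how often a randomly perturbed leader changes [10]. For combinatorial problems, those bounds grow polynomially with the size of a solution, whereas we can afford only logarithmic losses. Our main tool is an inequality for arbitrary families of sets (Lemma 1). It allows us to turn any nearly optimal set into an optimal one for a single auxiliary problem, by a very small change of measure.

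Section 2 recalls the model. Section 3 defines the size of the policy and examines an example. Section 4 contains the results and their proofs, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $a\triangle b$ for the symmetric difference of two sets. For $w\in\mathbb R^K$ and $a\subseteq[K]$, let $w(a)=\sum_{i\in a}w(i)$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with closed balls $B(x,\rho)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 2 Background on Contextual Chance-Constrained Programming

Let $X$ be a feature vector with law $\mu$ on $\mathcal X=[0,1]^d$, and let $Y$ be the vector of random parameters. Given $X=x$, the problem introduced in [18] is
$$\min_{u\in\mathcal U}\ f(u)\quad\text{s.t.}\quad m(u;x):=P\{G(u,Y)\le0\mid X=x\}\ge\epsilon. \tag{C-CCP}$$
Here $\mathcal U\subset\mathbb R^{d_u}$ is nonempty and compact, $f$ and $G(\cdot,y)$ are continuous, and $G(u,\cdot)$ is measurable.

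Let $(X^i,Y^i)$, $i\in[n]$, be independent copies of $(X,Y)$. Let $\mathcal N(x)\subseteq[n]$ index the $k$ features nearest to $x$, with ties broken in any way. The $k$-NN approximation with reliability level $\alpha\in(0,1]$ is
$$\min_{u\in\mathcal U}\ f(u)\quad\text{s.t.}\quad \big|\{i\in\mathcal N(x):G(u,Y^i)>0\}\big|\le j:=\lfloor(1-\alpha)k\rfloor. \tag{DDC-CCP}$$

To make the solution unique, we order $\mathcal U$ by the value of $f$ and break ties lexicographically. We denote this total order by $\prec$. The feasible set of (DDC-CCP) is compact, so it has a first element $u_n(x)$ whenever it is nonempty.

## 3 The Size of the Data-Driven Policy

For $Q\subseteq\mathcal X$, define
$$N_n(Q):=\big|\{u_n(x):x\in Q\}\big|,\qquad N_n:=N_n(\mathcal X),$$
where contexts with an infeasible problem contribute nothing. We call $N_n$ the *size* of the policy. Once these decisions are stored in the order $\prec$, no further optimization is needed: $u_n(x)$ is the first stored decision that satisfies the constraint of (DDC-CCP).

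We will count decisions through the constraints they violate. For $\mathcal K\subseteq[n]$, the *pattern* of $u$ on $\mathcal K$ is $\{i\in\mathcal K:G(u,Y^i)>0\}$. Solve (DDC-CCP) with each $J\subseteq\mathcal K$ in place of $\mathcal N(x)$, keeping $j$ fixed, and let $\mathcal A(\mathcal K)$ be the family of patterns of the solutions. Two solutions with the same pattern coincide, because each is feasible for the other's problem. Thus $\prec$ orders $\mathcal A(\mathcal K)$, and
$$\text{the solution for }J\text{ corresponds to the first }a\in\mathcal A(\mathcal K)\text{ with }|a\cap J|\le j. \tag{1}$$
The ordered family $\mathcal A(\mathcal K)$ depends only on $(Y^i)_{i\in\mathcal K}$.

### 3.1 Motivating Example: A Sliding Quantile

Consider choosing the smallest capacity that covers a demand $Y\in[0,1]$. Thus $\mathcal U=[0,1]$, $f(u)=u$, and $G(u,y)=y-u$. Let $X$ be uniform on $[0,1]$. After the data are sorted by feature, the neighbor sets are the $n-k+1$ blocks of $k$ consecutive points, and $u_n(x)$ is the $(j+1)$-th largest demand in the block.

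Suppose first that $Y$ is continuous and independent of $X$. Two adjacent blocks together contain $k+1$ points. Their decisions differ if and only if exactly one of the two end points is among the $j+1$ largest demands. The expected number of jumps of the policy is therefore
$$(n-k)\,\frac{2(j+1)(k-j)}{k(k+1)}.$$
For $j=0$, this is the calculation in [19]. For fixed $\alpha<1$, it is about $2\alpha(1-\alpha)n$. Hence a sublinear bound on $N_n$ cannot come from counting jumps. One has to show that the policy keeps returning to decisions it has already used.

Suppose next that $Y=X$. Then all $n-k+1$ decisions are different. A sublinear bound therefore requires that $Y$ not reveal the position of $X$ too precisely.

## 4 Bounds on the Size of the (DDC-CCP) Policy

We work under the following assumptions.

**Assumption 1.** *(Features) The law $\mu$ has a density on $\mathcal X$ that is bounded above and away from zero, and $k=\lceil n^\gamma\rceil$ for some $\gamma\in(0,1)$.*

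**Assumption 2.** *(Smooth dependence) The conditional laws of $Y$ have positive densities $p(y\mid x)$ with respect to a common $\sigma$-finite measure, and*
$$|\log p(y\mid x)-\log p(y\mid x')|\le L(y)\|x-x'\|,$$
*where $\sup_x\mathbb E[e^{\lambda L(Y)}\mid X=x]<\infty$ for some $\lambda>0$.*

**Assumption 3.** *(Constraints) The sets $\{y:G(u,y)>0\}$, $u\in\mathcal U$, have finite Vapnik–Chervonenkis (VC) dimension $v$.*

Assumption 2 holds, for instance, if $Y$ is conditionally Gaussian with a Lipschitz mean and a Lipschitz, uniformly positive definite covariance matrix. Since $p(y\mid x)-p(y\mid x')\le p(y\mid x)L(y)\|x-x'\|$, it implies
$$|m(u;x)-m(u;x')|\le C\|x-x'\|\quad\text{for all }u\in\mathcal U, \tag{2}$$
which is the type of regularity used in [18]. Assumption 3 holds for any $\mathcal U$ if $G$ is the maximum of finitely many functions that are affine in $y$. By Sauer's lemma, it gives $N_n\le|\mathcal A([n])|\le(n+1)^v$.

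Section 4.1 develops the combinatorial tools. Sections 4.2 and 4.3 prove the upper and lower bounds, and Section 4.4 treats $\alpha=1$.

### 4.1 Stability of Optimal Patterns

Our first lemma concerns an arbitrary family of sets. It assigns to each member a direction of small Euclidean norm that favors it over all other members at once, after a common set of handicaps has been introduced.

**Lemma 1.** *Let $\Lambda\ge1$, and let $\mathcal A$ be a family of subsets of $[K]$ with $K,|\mathcal A|\le e^\Lambda$. There exist a function $\varphi:\mathcal A\to\mathbb R$ and vectors $w_a\in\mathbb R_+^K$ with $\|w_a\|_2\le256\Lambda^3$ such that*
$$w_a(a\triangle b)+\varphi(b)-\varphi(a)\ge\sqrt{|a\triangle b|}\qquad\text{for all }a,b\in\mathcal A. \tag{3}$$
*Moreover, $|\varphi(a)-\varphi(b)|\le256\Lambda^3\sqrt{|a\triangle b|}$.*

*Proof.* The last claim follows from (3) and the Cauchy–Schwarz inequality.

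Consider the arrays $(z_{ab})$ that are bounded above by the left-hand side of (3) for some $\varphi$ and some nonnegative vectors with $\|w_a\|_2\le256\Lambda^3$. They form the sum of a compact convex set and a polyhedral cone, which is closed and convex. If the lemma fails, an array $(\nu_{ab})$ strictly separates $(\sqrt{|a\triangle b|})$ from this set. Since $\sum\nu_{ab}z_{ab}$ is bounded above on the set, $\nu$ is nonnegative and its two marginals agree. After normalization, $\nu$ is the law of $(A_0,A_1)$ for a stationary Markov chain $(A_t)$ on $\mathcal A$.

Put $F_t=A_{t-1}\triangle A_t$ and $\pi_a(i)=P\{i\in F_1\mid A_0=a\}$. Maximizing over the vectors $w_a$ in the separation inequality gives
$$s:=\mathbb E\sqrt{|F_1|}>256\Lambda^3\,\Pi,\qquad\text{where }\Pi:=\mathbb E\|\pi_{A_0}\|_2. \tag{4}$$
We show that no stationary chain satisfies (4).

Let $\ell\in[K]$ maximize $\sqrt\ell\,P\{|F_1|\ge\ell\}$, and put $q=P\{|F_1|\ge\ell\}$. Then
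$$s\le\sum_{l\in[K]}l^{-1/2}P\{|F_1|\ge l\}\le(1+\log K)\,q\sqrt\ell\le2\Lambda q\sqrt\ell. \tag{5}$$
Call step $t$ *large* if $|F_t|\ge\ell$. Fix $R>0$ and a horizon $T$, and divide the steps $1,\dots,T$ into consecutive segments. A segment ends as soon as its sum of $\sqrt{|F_t|}$ exceeds $R$, or at time $T$. The expected number of segments is at most $1+Ts/R$.

Consider a segment $(\sigma,\sigma']$, and condition on the past up to time $\sigma$. Define
$$p_t=\frac{2R}{\ell}\|\pi_{A_{t-1}}\|_2,\qquad \Sigma=\sum_{\sigma<t\le\sigma'}p_t.$$
If a set $S$ is determined by time $t-1$ and $|S|\le R^2$, then Cauchy–Schwarz gives
$$\mathbb E\big[|F_t\cap S|\ \big|\ A_0,\dots,A_{t-1}\big]\le \ell p_t/2. \tag{6}$$

We apply (6) twice. First, let
$$O=\sum_{\sigma<t\le\sigma'}\Big|F_t\cap\bigcup_{\sigma<t'<t}F_{t'}\Big|.$$
Each of these unions has at most $R^2$ elements, so $\mathbb EO\le\ell\,\mathbb E\Sigma/2$.

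Second, for $b\in\mathcal A$ with $|A_\sigma\triangle b|\le R^2$, let $H_b$ count the steps of the segment with $|F_t\cap(A_\sigma\triangle b)|\ge\ell/2$. By (6) and Markov's inequality, step $t$ is counted with conditional probability at most $p_t$. Since $1+(e-1)p_t\le e^{2p_t}$, optional stopping gives $\mathbb E\exp\{H_b-2\Sigma\}\le1$. Summing over $b$ and using Jensen's inequality, we obtain
$$\mathbb E\max_bH_b\le\Lambda+2\,\mathbb E\Sigma.$$

Now take $b=A_{\sigma'-1}$, which satisfies $|A_\sigma\triangle b|\le R^2$. Suppose that a large step $t\in(\sigma,\sigma')$ is not counted by $H_b$. Then more than $\ell/2$ elements of $F_t$ lie outside $A_\sigma\triangle b$, and each of them is flipped at least twice during $(\sigma,\sigma')$. Elements flipped at least twice account for at most $2O$ flips in total. Hence there are at most $4O/\ell$ such steps. Including the last step, the expected number of large steps in the segment is at most $1+\Lambda+4\,\mathbb E\Sigma$.

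Sum over the segments, divide by $T$, and let $T\to\infty$. This yields
$$q\le\frac{2\Lambda s}{R}+\frac{8R\,\Pi}{\ell}.$$
The choice $R=4\Lambda s/q$ gives $q^2\ell\le64\Lambda s\Pi$. By (5), $s^2\le256\Lambda^3s\Pi$, which contradicts (4). □

We will use the following form of Bernstein's inequality; see [6, Chapter 2].

**Fact 1.** *Let $Z$ be a sum of independent random variables with values in $[-1,1]$. With probability at least $1-2e^{-\Lambda^2/4}$,*
$$|Z-\mathbb EZ|\le\Lambda\sqrt{\operatorname{Var}Z}+\Lambda^2.$$
*If the summands are indicators, this implies $Z\ge\mathbb EZ/2-2\Lambda^2$.*

The next definition describes the neighbor sets of a small group of nearby contexts.

**Definition 1.** *Let $\xi_1,\dots,\xi_K$ be independent random points in a space that is partitioned into an interior $\mathcal I$, a shell $\mathcal S$, and an exterior $\mathcal E$. Let $\mathcal W$ be a finite nonempty family of measurable sets with $\mathcal I\subseteq W\subseteq\mathcal I\cup\mathcal S$, and put $J_W=\{i:\xi_i\in W\}$. Fix $\Lambda\ge1$, an integer $j\ge0$, and a deterministic, totally ordered family $\mathcal A$ of subsets of $[K]$.*

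- *A set $J\subseteq[K]$ is admissible if it contains every $i$ with $\xi_i\in\mathcal I$, contains no $i$ with $\xi_i\in\mathcal E$, and satisfies $|J\triangle J_W|\le\Lambda$ for some $W\in\mathcal W$.*
- *A member $a\in\mathcal A$ is a winner if, for some admissible $J$, it is the first member with $|a\cap J|\le j$.*

**Lemma 2.** *For every $c_0>0$, the following holds for all sufficiently large $\Lambda$. In Definition 1, suppose that $K,|\mathcal A|,|\mathcal W|\le e^\Lambda$. With $\tau=\Lambda^{-22}$, suppose also that for all $i\in[K]$ and $W,W'\in\mathcal W$,*
$$\begin{gathered}P\{\xi_i\in\mathcal I\}\ge c_0,\qquad P\{\xi_i\in\mathcal E\}\ge c_0,\qquad P\{\xi_i\in\mathcal S\}\le\tau,\\ |P\{\xi_i\in W\}-P\{\xi_i\in W'\}|\le\frac{\tau}{\sqrt{j+1}}.\end{gathered} \tag{7}$$
*Then the expected number of winners is at most $\Lambda^{24}\sqrt{j+1}$.*

*Proof.* Whenever we invoke Fact 1, we apply it to at most $2e^{2\Lambda}$ sums, so the exceptional event has probability at most $e^{-2\Lambda}$. Fix $W_0\in\mathcal W$ and write $J_0=J_{W_0}$.

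*Step 1: Restriction to a band.* Put $M(a)=\mathbb E|a\cap J_0|\ge c_0|a|$ and $\Delta=\Lambda^3\sqrt{j+1}$. Outside an exceptional event, all $a\in\mathcal A$ and all admissible $J$ satisfy
$$\big||a\cap J|-M(a)\big|\le\frac{\tau M(a)}{c_0\sqrt{j+1}}+\Lambda\sqrt{\frac{M(a)}{c_0}}+2\Lambda^2<\max\{\Delta,|M(a)-j|\}. \tag{8}$$
For the last inequality, call the maximum $y$ and use $M(a)\le j+y$, $\sqrt{j+1}\le y\Lambda^{-3}$, and $\sqrt y\le y\Lambda^{-3/2}$.

By (8), no member with $M(a)>j+\Delta$ wins. Among those with $M(a)<j-\Delta$, only the first can win. It therefore suffices to count winners in the band $\{a:|M(a)-j|\le\Delta\}$. Members of the band satisfy
$$|a\triangle b|\le2(j+\Delta)/c_0\le\Lambda^4(j+1), \tag{9}$$
and, when (8) holds, $\big||a\cap J_0|-j\big|\le2\Delta$.

*Step 2: Separation into clusters.* We use the ball-growing argument of [1, 14] for the distance $|a\triangle b|$. Pick a member $\bar a$ of the band. Let $t\ge0$ be the least integer such that the ball of radius $(t+1)\Lambda^{18}$ around $\bar a$ has at most twice as many members as the ball of radius $t\Lambda^{18}$. Then $t\le\log_2|\mathcal A|\le2\Lambda$. Keep the smaller ball as a cluster with center $\bar a$, set aside the rest of the larger ball, and continue with the members that remain. This keeps at least half of the band. Then repeat the procedure on the members set aside.

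The band is thus split into at most $2\Lambda$ subfamilies. In each, the clusters have radius at most $2\Lambda^{19}$ and lie at distance more than $\Lambda^{18}$ from one another. Fix one subfamily $\mathcal A'$, and apply Lemma 1 to it to obtain $\varphi$ and $(w_a)$.

*Step 3: Events that rarely occur together.* For a center $\bar a$ and for $b\in\mathcal A'$, define
$$J(\bar a)=\{i:\xi_i\in\mathcal I\}\cup\{i\notin\bar a:\xi_i\in\mathcal S\},\qquad \psi(b)=|b\cap J_0|+\Lambda^{-6}\varphi(b).$$
For $a\in\mathcal A'$ with center $\bar a$, let $\Omega_a$ be the set of configurations $\xi$ in which every earlier $b\in\mathcal A'$ satisfies

(i) $|b\cap J(\bar a)|>|a\cap J(\bar a)|$, if $b$ is in the cluster of $a$;

(ii) $\psi(b)\ge\psi(a)+1$, if $b$ is in another cluster.

Fix a configuration satisfying (8), and consider the members $a$ with $\xi\in\Omega_a$. Within one cluster, their values $|a\cap J(\bar a)|$ are distinct integers within $2\Lambda^{19}$ of $|\bar a\cap J(\bar a)|$. Each cluster therefore contains at most $5\Lambda^{19}$ of them. Across clusters, their values of $\psi$ differ by at least one. By Step 1 and Lemma 1, all values of $\psi$ lie in an interval of length $4\Delta+256\Lambda^{-1}\sqrt{j+1}$, so at most $5\Delta$ clusters are represented. Hence
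$$\sum_{a\in\mathcal A'}P\{\xi\in\Omega_a\}\le25\Lambda^{22}\sqrt{j+1}+1. \tag{10}$$

*Step 4: Moving a winner into its event.* Fix $a\in\mathcal A'$ with center $\bar a$. We will use the following monotonicity: for every $b$, the difference $|b\cap J|-|a\cap J|$ does not decrease if we add to $J$ an index outside $a$ or remove from $J$ an index in $a$.

Accordingly, the *good zone* of $i$ is $\mathcal I$ if $i\notin a$ and $\mathcal E$ if $i\in a$. The other of these two zones is its *bad zone*. Toss independent coins with success probabilities $\theta_i=\Lambda^{-5}w_a(i)$. We *move* $\xi_i$ if its coin succeeds, or if $i\in a\triangle\bar a$ and $\xi_i\in\mathcal S$. A moved point is redrawn independently from its law conditioned on its good zone. Call the resulting configuration $\xi'$. We claim that
$$P\{a\text{ is a winner}\}\le P\{\xi'\in\Omega_a\}+e^{-2\Lambda}. \tag{11}$$

Suppose that $a$ wins in $\xi$ with the admissible set $J$. Then $|b\cap J|>|a\cap J|$ for every earlier $b$.

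If $i\in J\setminus a$, then either $\xi_i'\in\mathcal I$, or $\xi_i'\in\mathcal S$ and $i\notin\bar a$. If $i\in a\setminus J$, then either $\xi_i'\in\mathcal E$, or $\xi_i'\in\mathcal S$ and $i\in\bar a$. Thus, in $\xi'$, the set $J(\bar a)$ contains $J\setminus a$ and avoids $a\setminus J$. Monotonicity gives (i).

For (ii), let $b$ be an earlier member of another cluster, and put $D=|a\triangle b|>\Lambda^{18}$. For $W\in\mathcal W$, consider
$$\big(|b\cap J_W|-|a\cap J_W|\big)-\big(|b\cap J_0|-|a\cap J_0|\big).$$
This is a sum of $D$ independent terms that vanish outside the shell. By (7) and (9), its variance is at most $\tau D$ and its mean is at most $\Lambda^2\tau\sqrt D$ in absolute value. Fact 1 and the admissibility of $J$ give, before any point is moved,
$$|b\cap J_0|-|a\cap J_0|\ge-2\Lambda^{-10}\sqrt D-2\Lambda^2.$$
No move decreases this difference. It increases by one for each $i\in a\triangle b$ that lies in its bad zone and has a successful coin. The number of these indices has mean at least $c_0\Lambda^{-5}w_a(a\triangle b)$, so by Fact 1 it is at least $\Lambda^{-6}w_a(a\triangle b)-2\Lambda^2$. Using (3), we find that in $\xi'$,
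$$\psi(b)-\psi(a)\ge(\Lambda^{-6}-2\Lambda^{-10})\sqrt D-4\Lambda^2\ge\Lambda^3/2-4\Lambda^2\ge1.$$
These estimates hold for all $b$ and $W$ outside one exceptional event, which proves (11).

*Step 5: The cost of moving.* Let $\mathcal Z_i$ be the good zone of $i$, and define
$$g_i=1-\theta_i+\theta_i\,\frac{\mathbb 1\{\xi_i\in\mathcal Z_i\}}{P\{\xi_i\in\mathcal Z_i\}}.$$
The law of $\xi_i'$ has density $g_i$ with respect to that of $\xi_i$ if $i\notin a\triangle\bar a$. Otherwise its density is at most $(1+\tau/c_0)g_i$. Since $|a\triangle\bar a|\le2\Lambda^{19}$, the density of $\xi'$ is at most $2\prod_ig_i$.

The variables $g_i-1$ are independent and centered, with ranges of length at most $\theta_i/c_0$. Also $\sum_i\theta_i^2\le256^2\Lambda^{-4}$. Hoeffding's lemma gives
$$\mathbb E\Big(\prod_ig_i\Big)^\Lambda\le\mathbb E\exp\Big\{\Lambda\sum_i(g_i-1)\Big\}\le\exp\Big\{\frac{\Lambda^2}{8c_0^2}\sum_i\theta_i^2\Big\}\le2.$$
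By Hölder's inequality,
$$P\{\xi'\in\Omega_a\}\le4P\{\xi\in\Omega_a\}^{1-1/\Lambda}\le4e\big(P\{\xi\in\Omega_a\}+e^{-\Lambda}\big).$$
Together with (10) and (11), this bounds the expected number of winners in $\mathcal A'$ by an absolute constant times $\Lambda^{22}\sqrt{j+1}$. Summing over the at most $2\Lambda$ subfamilies completes the proof. □

### 4.2 Upper Bound

Let $r=(k/n)^{1/d}$, which is the order of the distance from a context to its $k$-th neighbor.

**Theorem 1.** *Suppose that Assumptions 1, 2, and 3 hold. For all sufficiently large $n$, all $\alpha\in(0,1]$, and every cube $Q\subseteq\mathcal X$ of side at least $r$,*
$$\mathbb E N_n(Q)\le\operatorname{vol}(Q)\,\frac nk\sqrt{j+1}\,\Big(1+r\sqrt{j+1}\Big)^d(\log n)^{48d+100}.$$
*In particular, if $\gamma\le2/(d+2)$, then*
$$\mathbb EN_n\le C\,\frac nk\sqrt{j+1}\,(\log n)^{48d+100}.$$

*Proof.* Put $\Lambda=(\log n)^2$, and call an event *negligible* if its probability is smaller than every power of $1/n$. Since $N_n\le(n+1)^v$, negligible events contribute $o(1)$ to the expectation. By Assumption 2, the event $\max_iL(Y^i)>\Lambda$ is negligible.

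We first discretize the neighbor sets. A *grid ball* is a ball $B(z,\rho)$ with $z\in\mathcal X\cap n^{-2}\mathbb Z^d$, $\rho\in n^{-2}\mathbb Z$, and $0\le\rho\le\operatorname{diam}\mathcal X$. There are polynomially many grid balls. For every $x$, there is one with $\|z-x\|\le1/n$ and
$$\{i:X^i\in B(z,\rho-1/n)\}\subseteq\mathcal N(x)\subseteq\{i:X^i\in B(z,\rho+1/n)\}. \tag{12}$$
The annulus between these two balls has $\mu$-measure at most $C/n$. Outside a negligible event, every such annulus contains at most $\Lambda$ data points, and the number of points in every grid ball obeys Fact 1. The grid ball $W$ associated with any $x$ then satisfies
$$|n\mu(W)-k|\le2\Lambda\sqrt k. \tag{13}$$
By Assumption 1, the radii of these balls, and hence all $k$-NN radii, lie in $[cr,Cr]$.

Next, we group the grid balls that satisfy (13) and are centered within $1/n$ of $Q$. Put $\beta=1+r\sqrt{j+1}$ and $h=\Lambda^{-24}r/\beta$, so that $h\ge1/n$ for large $n$. Partition $\mathcal X$ into congruent cubes of diameter between $h/2$ and $h$. Partition the range of $n\mu(W)$ in (13) into at most $5\Lambda^{25}$ intervals of length at most $\Lambda^{-24}k/\sqrt{j+1}$. Two balls belong to the same *class* if their centers lie in the same cube and their values of $n\mu(W)$ lie in the same interval. The number of classes is at most
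$$C\operatorname{vol}(Q)\,\frac nk\,\beta^d\Lambda^{24d+25}. \tag{14}$$

Fix a class $\mathcal W$ and a point $z_0$ in its cube. Let $\rho_-$ and $\rho_+$ be its smallest and largest radii, and define
$$\mathcal I=B(z_0,\rho_--2h),\qquad\mathcal S=B(z_0,\rho_++2h)\setminus\mathcal I,\qquad\mathcal E=V\setminus(\mathcal I\cup\mathcal S),$$
where $V$ is the ball centered at $z_0$ with $\mu(V)=3k/n$. Changing the center or radius of one of our balls by $\mathcal O(h)$ changes its measure by at most $Chr^{d-1}$. Therefore
$$n\mu(\mathcal I)\ge\frac k2,\qquad n\mu(\mathcal E)\ge k,\qquad n\mu(\mathcal S)\le C\Lambda^{-24}k\Big(\frac1\beta+\frac1{\sqrt{j+1}}\Big). \tag{15}$$

Condition on $\mathcal K=\{i:X^i\in V\}$ and on $(Y^i)_{i\in\mathcal K}$, with $L(Y^i)\le\Lambda$ for these indices. The family $\mathcal A(\mathcal K)$ is now fixed. The points $\xi_i=X^i$, $i\in\mathcal K$, are independent. Their densities with respect to $\mu(\cdot\mid V)$ are proportional to $p(Y^i\mid\cdot)$, and so differ from one by at most $C\Lambda r=o(1)$.

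The first line of (7) follows from (15), with $c_0=1/12$. For the second line, note that $W\triangle W'\subseteq\mathcal S$ and $r/\beta\le1/\sqrt{j+1}$. Hence
$$|P\{\xi_i\in W\}-P\{\xi_i\in W'\}|\le\frac{|\mu(W)-\mu(W')|+C\Lambda r\,\mu(\mathcal S)}{\mu(V)}\le\frac{C\Lambda^{-23}}{\sqrt{j+1}}.$$
The sizes of $\mathcal K$, $\mathcal A(\mathcal K)$, and $\mathcal W$ are polynomial in $n$, and thus at most $e^\Lambda$. Lemma 2 therefore applies.

Outside the negligible events above, (12) shows that $\mathcal N(x)$ is admissible whenever the grid ball of $x$ belongs to $\mathcal W$. By (1), distinct decisions at these contexts correspond to distinct winners. Multiplying the bound of Lemma 2 by (14) proves the first claim. The second follows because $r\sqrt k$ is bounded when $\gamma\le2/(d+2)$. □

Theorem 1 has a local interpretation. For $\gamma\le2/(d+2)$, all contexts in a cube of side $r$ share about $\sqrt{j+1}$ decisions, up to logarithms, whatever the values of $d$ and $d_u$.

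The table can also be built without enumerating the neighbor sets. We use the sampling idea employed in [5, 16] to discover active sets.

**Proposition 1.** *Suppose that Assumptions 1, 2, and 3 hold, $\gamma\le2/(d+2)$, and $n$ is sufficiently large. Solve (DDC-CCP) at $T$ independent contexts drawn from $\mu$, and store the solutions. If $\delta\in(0,1)$ and*
$$T\ge\frac C\delta\,\frac nk\sqrt{j+1}\,(\log n)^{48d+100},$$
*then, for a new context $X$, the probability that $u_n(X)$ exists but is not stored is at most $\delta$.*

*Proof.* Given the data, let $p_u=\mu\{x:u_n(x)=u\}$. The conditional probability in question is $\sum_up_u(1-p_u)^T\le N_n/T$. Take expectations and apply Theorem 1. □

### 4.3 Lower Bound

If $\mathcal U$ is finite, then $N_n\le|\mathcal U|$, so a lower bound needs further structure.

**Assumption 4.** *(Convexity and continuity) The set $\mathcal U$ and the functions $f$ and $G(\cdot,y)$ are convex, and $P\{G(u,Y)=0\}=0$ for every $u\in\mathcal U$.*

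For $J\subseteq[n]$, let $u[J]$ be the first point of $\mathcal U$ that satisfies all constraints in $J$, if one exists. Let $u^0=u[\emptyset]$, and let $\Gamma(u)=\{i\in[n]:G(u,Y^i)=0\}$ be the active set of $u$. The following lemma collects standard properties of sampled convex programs [7, 8].

**Lemma 3.** *Under Assumption 4, the following statements hold almost surely.*

*(i) If $u=u[J]$, then $\Gamma(u)\subseteq J$, $u[\Gamma(u)]=u$, and $|\Gamma(u)|\le d_u$.*

*(ii) If $u_n(x)$ exists and differs from $u^0$, then it violates exactly $j$ constraints in $\mathcal N(x)$, and $\emptyset\ne\Gamma(u_n(x))\subseteq\mathcal N(x)$.*

*Proof.* For $i\notin J$, the variable $Y^i$ is independent of $u[J]$. This gives $\Gamma(u)\subseteq J$ almost surely, for all $J$ at once.

By convexity, if $u'\prec u$, then every point of the segment $(u,u']$ precedes $u$. If $u[\Gamma(u)]\prec u$, points of this segment near $u$ would satisfy all constraints in $J$, which is impossible. Hence $u[\Gamma(u)]=u$.

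The convex set $\{u'\in\mathcal U:u'\prec u\}$ and the constraint sets indexed by $J$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d_u+1$ of these sets. This subfamily includes the first set, because $u$ belongs to all the others. Thus $u=u[J']$ for some $J'$ with $|J'|\le d_u$, and $\Gamma(u)\subseteq J'$. This proves (i).

For (ii), write $u=u_n(x)=u[J]$, where $J$ indexes the satisfied constraints in $\mathcal N(x)$. By (i), $\Gamma(u)$ is a nonempty subset of $J$. For $i\in\Gamma(u)$, part (i) also shows that $u'=u[\Gamma(u)\setminus\{i\}]$ differs from $u$, so $u'\prec u$. Points of $(u,u']$ near $u$ satisfy all constraints in $J\setminus\{i\}$. They would be feasible for (DDC-CCP) if $u$ violated fewer than $j$ constraints. □

The lower bound below applies even to tables that cover only part of the feature space.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and fix $\alpha\in(0,1]$. Suppose that at some interior point $x_0$ we have $m(u^0;x_0)<\alpha$, and that some $\bar u\in\mathcal U$ satisfies $m(\bar u;x_0)>\alpha$ or $m(\bar u;x_0)=1$. Then there is a cube $Q$ around $x_0$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$, every set that contains $u_n(x)$ for at least half of the volume of $Q$ has at least*
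$$c\,\delta\,\frac nk\sqrt{j+1}$$
*elements. In particular, $\mathbb EN_n\ge c\,(n/k)\sqrt{j+1}$.*

*Proof.* By (2) and the positivity of the conditional densities, the hypotheses at $x_0$ hold throughout a small closed cube $Q$ in the interior of $\mathcal X$. Put $\zeta=\min\{\alpha,1-\alpha\}/3$. Call $x\in Q$ *regular* if $u_n(x)$ exists and differs from $u^0$, and, in the case $\alpha<1$, also $|m(u_n(x);x)-\alpha|\le\zeta$.

Given the features, the variables $Y^i$ are independent. Symmetrization and Sauer's lemma, together with (2), give
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1k\sum_{i\in\mathcal N(x)}\mathbb 1\{G(u,Y^i)\le0\}-m(u;x)\Big|\le C\Big(\sqrt{\frac{\log k}{k}}+r\Big).$$
In view of Lemma 3(ii), each $x\in Q$ is therefore regular with probability tending to one.

Fix distinct $x,x'\in Q$, and put $s=\|x-x'\|/r$. We bound the probability $\kappa(x,x')$ that both are regular and $u_n(x)=u_n(x')$. By Lemma 3(ii), this event forces $\mathcal N(x)$ and $\mathcal N(x')$ to intersect. Outside a negligible event, all $k$-NN radii lie in $[cr,Cr]$. Hence $\kappa(x,x')$ is negligible for $s>C$. This is all we need when $\alpha=1$.

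Suppose that $\alpha<1$ and $s\le C$. Condition on all features and on $(Y^i)_{i\in\mathcal N(x)}$, so that $u=u_n(x)$ is fixed. Let $t=|\mathcal N(x')\setminus\mathcal N(x)|$. By Lemma 3(ii), the event requires $u$ to violate a prescribed number of these $t$ new constraints. If $x$ is regular, (2) shows that this number is a sum of $t$ independent indicators with means in $[\zeta,1-\zeta]$. Its characteristic function has modulus at most $\exp\{-t\zeta(1-\zeta)(1-\cos\theta)\}$. By Fourier inversion, each value has probability at most $C/\sqrt{1+t}$.

Let $R$ and $R'$ be the $k$-NN radii at $x$ and $x'$. If $R\le R'$, then $t$ is at least the number $t_0$ of data points in $B(x',R)\setminus B(x,R)$. Integration over chords parallel to $x'-x$ gives
$$\mu\big(B(x',R)\setminus B(x,R)\big)\ge c\,s\,k/n\qquad\text{for }R\in[cr,Cr],\ s\le C. \tag{16}$$
Given $R$, the $n-k$ features outside $B(x,R)$ are independent, with law $\mu$ conditioned on the complement of that ball. Thus $t_0$ is binomial with mean at least $cks$. A binomial variable with mean $y$ satisfies $\mathbb E(1+t_0)^{-1}\le1/y$, so $\mathbb E[(1+t_0)^{-1/2}\mid R]\le C/\sqrt{ks}$. The case $R'\le R$ is symmetric, since also $t=|\mathcal N(x)\setminus\mathcal N(x')|$. Therefore $\kappa(x,x')\le C/\sqrt{ks}$.

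Let $Z$ be the volume of the set of pairs of regular contexts in $Q$ that have the same decision. Since $s^{-1/2}$ is locally integrable in every dimension, both cases give
$$\mathbb EZ=\int_Q\int_Q\kappa(x,x')\,dx'\,dx\le\frac{Ck}{n\sqrt{j+1}}.$$
For large $n$, with probability at least $1-\delta$, regular contexts fill at least three quarters of $Q$ and $Z\le2\,\mathbb EZ/\delta$. On this event, a set of $N$ decisions that covers half of $Q$ covers regular contexts of volume at least $\operatorname{vol}(Q)/4$. Cauchy–Schwarz gives $(\operatorname{vol}(Q)/4)^2\le NZ$, which proves the theorem. □

**Remark 1.** *Under the hypotheses of Theorem 2, with $\alpha<1$ and $\gamma\le2/(d+2)$, the two theorems give*
$$c\,\frac n{\sqrt k}\le\mathbb EN_n\le C\,\frac n{\sqrt k}\,(\log n)^{48d+100}.$$
*At $\gamma=2/(d+2)$, the policy thus has expected size $n^{(d+1)/(d+2)+o(1)}$, whereas the Voronoi bound is of order $n^{3d/(d+2)}$.*

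### 4.4 Full Reliability

For $\alpha=1$, we can remove the logarithms and identify the effect of the number of decision variables. In analogy with [8], call the problem *fully supported* if, for almost every $x$, the probability that $u_n(x)$ exists and has $d_u$ active constraints tends to one. An example is to minimize $\sum_lu_l$ over $[0,1]^{d_u}$ subject to $u_l\ge Y_l$ for all $l$, with $Y$ uniform on that cube and independent of $X$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $\alpha=1$. For all sufficiently large $n$,*
$$\mathbb EN_n\le C\,d_u^{\,d}\,\frac nk.$$
*If the problem is fully supported, then also $\mathbb EN_n\ge c\,d_u^{\,d}\,n/k$. The constants depend only on $d$, the norm, and the bounds on the density of $X$.*

*Proof.* For the upper bound, we use a comparison in the style of Clarkson and Shor [9]. Form classes as in the proof of Theorem 1, but with $h=cr/d_u$ for a small constant $c$, and with a single interval of measures. There are at most $Cd_u^{\,d}n/k$ classes. After the same conditioning, $P\{\xi_i\in\mathcal I\}\ge1/12$ and $P\{\xi_i\in\mathcal S\}\le C/d_u$.

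Let $u$ be a solution with pattern $a\in\mathcal A(\mathcal K)$. By Lemma 3(i), $u$ can be prescribed within the class only if $\xi_i\in\mathcal I\cup\mathcal S$ for all $i\in\Gamma(u)$ and $\xi_i\notin\mathcal I$ for all $i\in a$. The probability of this event is at most $(1+C/d_u)^{d_u}\le e^C$ times that of
$$\{\xi_i\in\mathcal I\text{ for all }i\in\Gamma(u),\ \ \xi_i\notin\mathcal I\text{ for all }i\in a\}.$$
On the latter event, $u=u[\{i:\xi_i\in\mathcal I\}]$. These events are therefore disjoint for different $u$, and each class contributes at most $e^C$ decisions in expectation.

For the lower bound, take $Q=[1/4,3/4]^d$, and now call $x$ regular if $|\Gamma(u_n(x))|=d_u$. Define $s$, $\kappa$, and $Z$ as in the proof of Theorem 2. Again, only $s\le C$ matters.

Let $W_x$ be the ball centered at $x$ with measure $k/n$. The sets $W_x\setminus W_{x'}$ and $W_{x'}\setminus W_x$ have equal measure, which is at least $csk/n$ by (16) applied to the smaller radius. By Fact 1, two further statements hold outside a negligible event. The neighbors of $x'$ lie in the ball $W^+$ centered at $x'$ with measure $(k+2\Lambda\sqrt k)/n$. The open ball $W^\circ$ centered at $x$ that reaches its $(k+1)$-th neighbor has measure $(1+o(1))k/n$.

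Condition on $W^\circ$, $\mathcal N(x)$, and $(Y^i)_{i\in\mathcal N(x)}$, with $L(Y^i)\le\Lambda$. This fixes $\Gamma(u_n(x))$. The features indexed by $\mathcal N(x)$ are independent, with densities $1+o(1)$ relative to $\mu(\cdot\mid W^\circ)$. Each lies in $W^+$ with probability at most $1-cs+o(1)$. Equality of the two decisions requires all $d_u$ active indices to belong to $\mathcal N(x')$. Hence
$$\kappa(x,x')\le e^{-csd_u}+o(1),$$
uniformly for $s\le C$. Integration gives $\mathbb EZ\le Cd_u^{-d}k/n$ for large $n$.

Finally, the volume of the regular contexts is at most $\sqrt{N_nZ}$, and its expectation tends to $\operatorname{vol}(Q)$. By Cauchy–Schwarz, $\mathbb EN_n\cdot\mathbb EZ\ge c$, which completes the proof. □

## 5 Conclusions

We determined, up to logarithmic factors, how many decisions a nearest-neighbor chance-constrained policy contains. For continuous convex problems with a binding constraint and a fixed reliability level below one, the answer is $n/\sqrt k$, and the upper bound extends to nonconvex and mixed-integer problems. At full reliability, the order is $n/k$, the same as the number of leaves in a tree with $k$ points per leaf.

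The results have three limitations. The power of the logarithm in Theorem 1 is large, so the theorem identifies a growth rate and does not give useful numerical bounds at moderate sample sizes. For $\alpha<1$, the bounds match only when $\gamma\le2/(d+2)$. Finally, Assumption 2 excludes models whose support moves with the features, such as the vaccine model of [18], although Section 3.1 shows that some restriction on the dependence is necessary.

It remains open whether any logarithmic factor is needed when $\alpha<1$, and how large the policy is for larger $k$ or for random forest weights.
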